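# Dynamic Range of Norm Based Neural Network Algorithms for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— The infinity norm rule of Liu, Xing and Nan reads the largest eigenvalue $\lambda_1$ of a correlation matrix from its largest weight. We ask how large this weight can become before it settles. For the averaged dynamics in dimension $n$ with small initial weights, the worst case is $(\mathcal L/\pi+o(1))\lambda_1\ln n$, where $\mathcal L=0.2821\ldots$ is the sharp $L^1$ Nikolskii constant of the plane. The largest learning rate that is safe for all small initial weights is of order $1/(\lambda_1\ln n)$. Analogous sharp laws hold for every $p$-norm with $p\ne2$. Gaussian initialization removes the dimension from the peak: for every norm, with probability at least $1-\delta$, the flow stays below $C\lambda_1\ln(1/\delta)$ for all time.**

***Index Terms*— Principal component analysis; Neural network; Dynamic range; Learning rate; Nikolskii constant.**

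## I. Introduction

A linear neuron performs principal component analysis (PCA) when Hebbian growth is balanced by a suitable decay. Let $R\in\mathbb R^{n\times n}$ be a symmetric positive definite correlation matrix with largest eigenvalue $\lambda_1$. The averaged **OJA rule** [1] is

$$\frac{dw}{dt}=Rw-(w^TRw)w. \tag{1}$$

The **2-norm rule** [2] and the **1-norm rule** [3] replace $w^TRw$ by $\|w\|_2^2$ and $\|w\|_1$. With hardware in mind, Liu, Xing and Nan [4] introduced the **∞-norm rule**, which is the case $\|\cdot\|=\|\cdot\|_\infty$ of

$$\frac{dw}{dt}=Rw-\|w\|w. \tag{2}$$

The averaged discrete form of (2), with learning rates $\eta_i\ge0$, is

$$w_{i+1}=w_i+\eta_i\big(Rw_i-\|w_i\|w_i\big). \tag{3}$$

In the ∞-norm rule, $\|w\|_\infty$ is both the estimate of $\lambda_1$ and the largest number that the device must store. How large can it become?

Theorem 2 of [4] gives the bound $\sqrt n\,\lambda_1$ for small initial weights. That bound is correct, but its proof also asserts that trajectories cannot leave the cube $\|w\|_\infty\le\lambda_1$. We shall see that no fixed multiple of this cube works in all dimensions.

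The answer involves the least constant $\mathcal L$ such that

$$|F(0)|\le\frac{\mathcal L\sigma^2}{4}\int_0^\infty|F(\sqrt t)|\,dt \tag{4}$$

for all even entire functions $F$ of exponential type at most $\sigma>0$. This is the constant $\mathcal L^*(2)$ of Dai, Gorbachev and Tikhonov [5]. Equality is attained by a real function with $F(0)=1=\max_{\mathbb R}|F|$ [5, Theorem 4.2]. This function is studied in [6][7], and Gorbachev [6] computed $\mathcal L=0.28214506\ldots$.

For the ∞-norm rule our results are as follows.

1) The supremum of $\|w(t)\|_\infty/\lambda_1$ over $R$, $t\ge0$ and $\|w(0)\|_2\le\lambda_1$ equals $(\mathcal L/\pi+o(1))\ln n$. Shrinking the initial ball does not change this (Theorems 2 and 4).
2) From almost every point of that ball, a constant rate with $0<\eta\lambda_1\le1/(16\lceil\frac12\ln n\rceil)$ gives convergence to a principal eigenvector. A rate with $\eta\lambda_1\ge C/\ln n$ can give divergence from arbitrarily small weights (Theorems 1 and 5).
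3) From a Gaussian initial vector, the peak has a bound that depends on neither the dimension, the norm nor the eigenvalue gaps (Theorem 3).

For the OJA rule, invariant sets and admissible learning rates are known without any dependence on dimension [8][9]. Those arguments are Euclidean, and for (2) the Euclidean argument gives only $\sqrt n\,\lambda_1$. Inequalities of Newman type [10][11] control an exponential sum through the sum of its exponents, which here can be of order $n\lambda_1$. We use the size of the coefficients instead. Hardt and Price [12] used sign symmetry to bound the ∞-norm of randomly started power iterates in terms of the coherence of the matrix. We also use this symmetry, but need an estimate for arbitrary norms and unbounded time.

Two devices below, interpolation at squares and the use of a two-constants estimate for sums with bounded coefficients, follow ideas of Borwein, Erdélyi and Kós [13]. The extremal examples are built from the Müntz–Legendre functions of [14].

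## II. Convergence Analysis

Rescaling $R$, $w$ and time, we assume $\lambda_1=1$ throughout this section. Multiplying the norm by a constant only rescales $w$, so we also assume

$$\kappa^{-1}\|u\|_2\le\|u\|\le\|u\|_2\qquad(u\in\mathbb R^n) \tag{5}$$

for some $\kappa>1$. For the ∞-norm, $\kappa=\sqrt n$. The letter $C$ denotes absolute constants that may change from line to line.

The right side of (2) is locally Lipschitz, and differentiation shows that the solution is

$$w(t)=\frac{e^{tR}w(0)}{G(t)},\qquad G(t)=1+\int_0^t\|e^{sR}w(0)\|\,ds. \tag{6}$$

We first construct an invariant set from an extrapolation formula.

**Lemma 1:** For each integer $k\ge1$ there are real numbers $\alpha_0,\dots,\alpha_k$ with $\sum|\alpha_j|\le0.7$ such that $\Delta(\beta)=e^\beta-1-\sum_j\alpha_je^{-8j^2\beta}$ satisfies, for all complex $\beta$,

$$|\Delta(\beta)|\le\frac{5|\beta|}{4(k+1)}\,k!\,(8|\beta|)^k\max_{-1\le x\le8k^2}|e^{-\beta x}|. \tag{7}$$

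*Proof:* Let $l_0,\dots,l_k$ be the Lagrange basis for the nodes $8j^2$, $0\le j\le k$. Put $y=\pi/\sqrt8$ and $\Pi=\prod_{j=1}^k(1+1/(8j^2))$, so that $\Pi\le(\sinh y)/y<5/4$. Then $l_0(-1)=\Pi$, and for $j\ge1$,

$$|l_j(-1)|=\frac{2\Pi}{1+8j^2}\cdot\frac{k!^2}{(k-j)!(k+j)!}\le\frac{2\Pi}{1+8j^2}.$$

Take $\alpha_0=\Pi-1$ and $\alpha_j=l_j(-1)$ for $j\ge1$. Since $\sum_{j\in\mathbb Z}(1+8j^2)^{-1}=y\coth y$, we get $\sum|\alpha_j|\le\cosh y-1<0.7$.

Now $\Delta(\beta)$ is the interpolation error for $e^{-\beta x}$ at $x=-1$. The Hermite–Genocchi remainder formula gives (7), because $\prod_{j=0}^k(1+8j^2)=8^kk!^2\Pi$. ∎

Given $k$ and $\Lambda\ge8$, define

$$Q=(I+R/\Lambda)^{-1},\qquad N(u)=\sup_{j\ge0}\|Q^ju\|,\qquad g(\lambda)=\Delta\big(\ln(1+\lambda/\Lambda)\big).$$

Then $\|u\|\le N(u)\le\|u\|_2$ and

$$R/\Lambda=\sum_j\alpha_jQ^{8j^2}+g(R). \tag{8}$$

**Lemma 2:** If $N(w_i)\le\Lambda$, $\|g(R)w_i\|\le0.3N(w_i)$ and $\eta_i\le1/(2\Lambda)$, then $N(w_{i+1})\le\Lambda$.

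*Proof:* Put $x=\|w_i\|\le\Lambda$ and $\eta=\eta_i$. We have

$$w_{i+1}=(1-\eta x-\eta\Lambda)w_i+\eta\Lambda Q^{-1}w_i.$$

The two coefficients are nonnegative with sum at most one. Hence $\|Q^jw_{i+1}\|\le\Lambda$ for $j\ge1$.

For $j=0$, (8) gives $\|Rw_i\|\le\Lambda^2$, so $\|w_{i+1}\|\le x(1-\eta x)+\eta\Lambda^2$. This expression increases for $0\le x\le\Lambda$ and equals $\Lambda$ at $x=\Lambda$. ∎

**Theorem 1:** Let $\Lambda=8\lceil\ln\kappa\rceil$, $\|w_0\|_2\le\Lambda$ and $\eta_i\le1/(2\Lambda)$ for all $i$. Then the solutions of (2) and (3) starting at $w_0$ satisfy $\|w\|\le\Lambda$ at all times. If also $\sum\eta_i=\infty$ and $w_0$ has a nonzero projection on the principal eigenspace, then $w_i\to S$, where $S$ is the positive multiple of this projection with $\|S\|=1$.

*Proof:* Take $k=\lceil\ln\kappa\rceil$. For $\lambda\in[0,1]$, apply (7) with $0\le\beta\le1/(8k)$ and use $k!\le e\sqrt k\,(k/e)^k$. This gives

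$$|g(\lambda)|\le\frac{5e^{9/8}}{32\sqrt k\,(k+1)}e^{-k}\le\frac{0.3}{\kappa}.$$

By (5), $\|g(R)u\|\le0.3\|u\|$ for every $u$, so Lemma 2 applies at every step. The bound passes to (2) because Euler's method converges on bounded time intervals.

For convergence, put $a_i=\eta_i\|w_i\|\le1/2$. Relative to the principal component, a component with eigenvalue $\lambda<1$ is multiplied at step $i$ by

$$0<\frac{1-a_i+\eta_i\lambda}{1-a_i+\eta_i}\le1-\frac{\eta_i(1-\lambda)}2.$$

Thus $w_i=z_i(S+o(1))$, where $z_i>0$ and $z_{i+1}=(1-a_i+\eta_i)z_i$. With $p_i=\eta_i/(1-a_i+\eta_i)\in[\eta_i/2,1)$, this recursion reads

$$\frac1{z_{i+1}}=(1-p_i)\frac1{z_i}+p_i\frac{\|w_i\|}{z_i}.$$

Since $\|w_i\|/z_i\to1$ and $\sum p_i=\infty$, it follows that $z_i\to1$. ∎

For the flow, the factor 8 can be reduced to a constant that Section III shows to be exact.

**Theorem 2:** As $\kappa\to\infty$, uniformly in $n$, $R$ and the norm, every solution of (2) with $\|w(0)\|_2\le1$ satisfies

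$$\sup_{t\ge0}\|w(t)\|\le\Big(\frac{2\mathcal L}{\pi}+o(1)\Big)\ln\kappa. \tag{9}$$

*Proof:* Fix $c>0$. Suppose that along a sequence with $L=\ln\kappa\to\infty$ there are solutions whose norm reaches $M=cL>1$. We show that $c\le2\mathcal L/\pi$.

Let $T$ be the first time with $\|w(T)\|=M$. Choose a real linear functional $\ell$ with $|\ell(u)|\le\|u\|$ and $\ell(w(T))=M$, extend it complex linearly, and set

$$f(z)=\ell\big(e^{zR}w(T)\big)/M.$$

Then $f(0)=1$, and (5) gives $|f(z)|\le\exp(L+\max\{\operatorname{Re}z,0\})$. By (6),

$$|f(t-T)|\le\frac{G'(t)}{MG(T)}\le1\quad(0\le t\le T),\qquad|f(t-T)|\le\frac1M\quad(t<0).$$

Hence $|f|\le1$ on the negative axis, and

$$\int_0^A|f(-t)|\,dt\le\frac{1+A}{M}\qquad(A>0). \tag{10}$$

For $\operatorname{Re}r>0$ put $q=\sqrt{1+r^2}$, with the principal branch, and

$$z(r)=\frac{2r^2}{\pi q}=\frac2\pi\Big(q-\frac1q\Big).$$

The numbers $q$ and $r$ lie in the same quadrant and $(q-r)(q+r)=1$, so $|q-r|\le1$. Therefore $\operatorname{Re}z(r)\le\frac2\pi(\operatorname{Re}r+1)$, and $f(Lz(r))e^{-2Lr/\pi}$ is bounded and analytic in the right half-plane.

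At a boundary point $r=\mathrm iy$, the number $z(r)$ is nonpositive if $|y|<1$ and imaginary if $|y|>1$. Our function thus has modulus at most $1$ on the first part of the boundary and at most $e^L$ on the second. The second part has harmonic measure $\frac2\pi\operatorname{Re}\arctan r$. The two-constants theorem yields

$$\ln|f(Lz(r))|\le\frac{2L}\pi\operatorname{Re}(r+\arctan r). \tag{11}$$

Let $F_L(s)=f(-s^2/L)$, and let $s$ range over a bounded subset of the lower half-plane. Near zero, the map $r\mapsto r(1+r^2)^{-1/4}$ is invertible and preserves each side of the imaginary axis. So $Lz(r)=-s^2/L$ has a solution

$$r=\mathrm is\sqrt{\pi/2}\,/L+O(L^{-3})$$

with $\operatorname{Re}r>0$. By (11), evenness and continuity,

$$\ln|F_L(s)|\le\sqrt{8/\pi}\,|\operatorname{Im}s|+O(L^{-2})$$

on every bounded subset of $\mathbb C$.

By Montel's theorem, a subsequence converges locally uniformly to an even entire function $F$ of type at most $\sqrt{8/\pi}$ with $F(0)=1$. From (10), $\int_0^A|F_L(\sqrt t)|\,dt\le(1+A/L)/c$. Letting $L\to\infty$ and then $A\to\infty$ gives $\int_0^\infty|F(\sqrt t)|\,dt\le1/c$. Now (4) gives $1\le2\mathcal L/(\pi c)$. ∎

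We turn to a random start $w_0$, a positive multiple of a standard Gaussian vector. Its coordinates in an orthonormal eigenbasis of $R$ are independent and symmetric. The contraction principle [15] therefore gives

$$\mathbb E\|\phi_1(R)w_0\|\le\mathbb E\|\phi_2(R)w_0\|\quad\text{if }|\phi_1|\le|\phi_2|\text{ on }[0,1], \tag{12}$$

for real functions $\phi_1,\phi_2$. We also use Latała's small ball inequality [16]: for any norm and any nonzero centered Gaussian vector $Y$,

$$\mathbb P\big(\|Y\|\le\varepsilon\,\mathbb E\|Y\|\big)\le C\varepsilon\qquad(\varepsilon>0). \tag{13}$$

For the rest of this section take $\Lambda=1024k$ and $D=I-Q^{\Lambda/8}$. Then $D=d(R)$ for a function with $d(0)=0$ and $0<d'\le1/8$ on $[0,1]$. For $r\in\{\frac14,\frac12,2\}$ define

$$[u]_r=\sup_{j\ge0}r^{-j}\|D^ju\|.$$

Clearly $\|u\|\le[u]_r$ and $[Du]_r\le r[u]_r$. The binomial theorem gives $[u]_2\le N(u)$, and termwise comparison gives $[u]_{1/2}\le[u]_{1/4}^{2/3}[u]_2^{1/3}$. Consequently

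$$[u]_{1/4}\le H[u]_{1/2}\quad\Longrightarrow\quad[u]_{1/4}\le H^3N(u). \tag{14}$$

The inverse of $d$ is $\Lambda((1-x)^{-8/\Lambda}-1)$. It has nonnegative Taylor coefficients, so on $|x|\le2/3$ its modulus is at most $\Lambda(3^{8/\Lambda}-1)\le16$. Let $\phi$ be analytic on $|\lambda|\le16$ and real on the real axis. Expanding $\phi(R)$ in powers of $D$ and using Cauchy's estimates, we obtain

$$[\phi(R)u]_r\le4\max_{|\lambda|\le16}|\phi(\lambda)|\cdot[u]_r\qquad(r=\tfrac14,\tfrac12). \tag{15}$$

The next lemma controls all times at once. The idea is that the mean growth rate of the orbit increases within $[0,1]$, and so is nearly constant most of the time.

**Lemma 3:** Let $\phi$ be a positive function on $[0,1]$, let $v_t=e^{tR}\phi(R)w_0$, and let $H\ge1$. With probability at least $1-CH^{-1/2}$,

$$[v_t]_{1/4}\le CH[v_t]_{1/2}\qquad\text{for every integer }t.$$

*Proof:* Put $m(t)=\mathbb E\|v_t\|$ for real $t$. Apply (12) to $e^{(s+t)\lambda/2}\le\frac12(be^{s\lambda}+b^{-1}e^{t\lambda})$ and optimize over $b>0$. This gives $m(\frac{s+t}2)^2\le m(s)m(t)$. Also $m(t)\le m(t+s)\le e^sm(t)$ for $s\ge0$. Hence $\ln m$ is convex, and its right derivative $\mu_t$ is nondecreasing with values in $[0,1]$.

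For an integer $t$, let $l_t$ be the least $l\in\{1,2,4,\dots\}$ with $l(\mu_{t+l}-\mu_{t-l})>1$, or $\infty$ if there is none. Note that $l_t\ge2$. Since $\sum_{t\in\mathbb Z}(\mu_{t+l}-\mu_{t-l})\le2l$, at most $2l^2$ integers $t$ have $l_t=l$. Thus

$$\sum_{t\in\mathbb Z}l_t^{-3}\le2. \tag{16}$$

If $l<l_t$ is a power of two, convexity gives $m(t\pm l)\le e^{1\pm l\mu_t}m(t)$. Apply (12) to the inequality $(\lambda-\mu_t)^6\le720\,l^{-6}\cosh(l(\lambda-\mu_t))$. Taking $l=l_t/2$, or $l\to\infty$ when $l_t=\infty$, we get

$$\mathbb E\|(R-\mu_tI)^6v_t\|\le Cl_t^{-6}m(t). \tag{17}$$

Fix $t$ and put $x_0=d(\mu_t)\in[0,1/8]$. Taylor's formula gives

$$d(\lambda)^j=\sum_{s\le\min(5,j)}\binom js x_0^{j-s}(d(\lambda)-x_0)^s+\rho_j(\lambda),\qquad|\rho_j(\lambda)|\le\binom j6 8^{-j}(\lambda-\mu_t)^6$$

on $[0,1]$. Since $\|(D-x_0I)^su\|\le(5/8)^s[u]_{1/2}$, it follows that

$$[v_t]_{1/4}\le5^5[v_t]_{1/2}+Z_t,\qquad Z_t=\sum_j4^j\|\rho_j(R)v_t\|.$$

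By (12) and (17), $\mathbb EZ_t\le Cl_t^{-6}m(t)$. If $l_t=\infty$, then $Z_t=0$ almost surely. Otherwise Markov's inequality and (13), with $\varepsilon=l_t^{-3}H^{-1/2}$, give

$$\mathbb P(Z_t>H\|v_t\|)\le\frac{Cl_t^{-6}}{H\varepsilon}+C\varepsilon\le Cl_t^{-3}H^{-1/2}.$$

Sum over $t$ by (16), and recall that $\|v_t\|\le[v_t]_{1/2}$. ∎

**Theorem 3:** Let $0<\delta\le1/2$ and $V\ge2$. There is a number

$$\Lambda\le C\big(\ln(1/\delta)+\ln^2V\big),$$

depending only on $\delta$ and $V$, with the following property. Fix any dimension, norm and matrix $R$, and let $w_0$ be Gaussian as above with $\mathbb E\|w_0\|\le1$. With probability at least $1-\delta$, the following hold together.

1) The solution of (2) satisfies $\|w(t)\|\le\Lambda$ for all $t\ge0$.
2) For every schedule with $\eta_i\le1/(2\Lambda)$ and $\sum\eta_i^2\le V$, the solution of (3) satisfies $\|w_i\|\le\Lambda$ for all $i$. It converges to a principal eigenvector of norm one if $\sum\eta_i=\infty$.

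*Proof:* Let $\Sigma$ be the set of sequences $(\sigma_r)_{r\ge2}$ for which $32^r\sigma_r$ is an integer between $0$ and $2^{22}V32^{-r}$. Only $O(\ln V)$ entries can be nonzero, so $|\Sigma|\le\exp(C\ln^2V)$. For $\sigma\in\Sigma$ put

$$\phi_\sigma(\lambda)=\exp\Big(\sum_{r\ge2}(-1)^{r-1}\sigma_r\lambda^r/r\Big).$$

Choose $H$ with $\ln H=C(\ln(1/\delta)+\ln^2V)$ so that, with probability at least $1-\delta/2$, the conclusion of Lemma 3 holds for all $\phi_\sigma$. Take $k=\lceil3\ln H\rceil+k_0$ and $\Lambda=1024k$, where $k_0$ is a large absolute integer.

Expand $w_0$ in eigenvectors, ordered by increasing eigenvalue. By Abel summation, each $Q^jw_0$ lies in the convex hull of zero and the partial sums of this expansion. Every linear functional of dual norm one has variance at most $\pi/2$ at $w_0$, because $\mathbb E\|w_0\|\le1$. Lévy's inequality and Gaussian concentration [15] give

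$$\mathbb P(N(w_0)>\Lambda)\le2\,\mathbb P(\|w_0\|>\Lambda)\le2e^{-(\Lambda-1)^2/\pi}\le\delta/2.$$

We work outside these two exceptional events, neither of which depends on the schedule.

Assume inductively that $N(w_j)\le\Lambda$ for $j\le i$. Then $w_i$ is a positive multiple of

$$u=\prod_{j<i}(I+\tau_jR)\,w_0,\qquad\tau_j=\frac{\eta_j}{1-\eta_j\|w_j\|}\le2\eta_j\le2^{-10}.$$

Put $s_r=\sum_{j<i}\tau_j^r$ and $t=\lfloor s_1\rfloor$, and for $r\ge2$ put $\sigma_r=32^{-r}\lfloor32^rs_r\rfloor$. Since $s_r\le4V\,2^{-10(r-2)}$ for $r\ge2$, we have $\sigma\in\Sigma$. Expanding the logarithm of the product gives $u=h(R)v$, where $v=e^{tR}\phi_\sigma(R)w_0$ and

$$\ln h(\lambda)=(s_1-t)\lambda+\sum_{r\ge2}(-1)^{r-1}(s_r-\sigma_r)\lambda^r/r.$$

On $|\lambda|\le16$ we have $|\ln h|\le17$. Applying (15) to $h$ and to $1/h$, we find

$$[u]_{1/4}\le C[v]_{1/4}\le CH[v]_{1/2}\le CH[u]_{1/2}.$$

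On the same disc $|\ln(1+\lambda/\Lambda)|\le1/(32k)$, so (7) gives $|g|\le(e^{1/4}/4)^k\le e^{-k}$. By (15) and (14),

$$\|g(R)u\|\le4e^{-k}[u]_{1/4}\le CH^3e^{-k}N(u)\le0.3N(u),$$

by the choice of $k_0$. Lemma 2 completes the induction.

Convergence follows as in Theorem 1. To bound $w(T)$, use $m$ steps of size $T/m$ followed by zero steps, and let $m\to\infty$. ∎

Taking $V=2$ gives the bound $C\ln(1/\delta)$ for the flow. It also covers the schedules $\eta_i=c/(i+1)$ with $c\le1/(2\Lambda)$, which have the form used in [4].

## III. Extremal examples

In this section $p\in[1,\infty]$ is fixed and $p\ne2$. We use the norm $\|u\|_p$ if $p>2$, and $n^{1/2-1/p}\|u\|_p$ if $p<2$. Then (5) holds with

$$\kappa=n^{|1/2-1/p|}.$$

We no longer normalize $\lambda_1$. The examples rest on the fact that orthogonal vectors can be almost equal in these norms.

**Lemma 4:** If $d\le n/2$, there are nonzero orthogonal vectors $U_1,\dots,U_d\in\mathbb R^n$ such that, for all real $c_j$,

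$$\Big|\,\big\|\textstyle\sum_jc_jU_j\big\|-\big|\sum_jc_j\big|\,\Big|\le2d^{3/2}\kappa^{-1}\sum_j|c_j|. \tag{18}$$

*Proof:* There are orthonormal vectors $x_1,\dots,x_d$ with $\|x_1\|=1$ and $\|x_j\|\le\sqrt{2d}/\kappa$ for $j\ge2$. For $p>2$, take $x_1=e_1$ and normalized indicators of disjoint blocks of $\lfloor n/d\rfloor$ other coordinates. For $p<2$, take $x_1=n^{-1/2}(1,\dots,1)^T$ and $x_j=(e_{2j-1}-e_{2j})/\sqrt2$.

Let $b_1,\dots,b_d$ be an orthonormal basis of $\mathbb R^d$ with $b_1=d^{-1/2}(1,\dots,1)^T$. Let $U_j$ be the columns of $\sqrt d\sum_jx_jb_j^T$. Then

$$\sum_jc_jU_j=\Big(\sum_jc_j\Big)x_1+\sqrt d\sum_{j\ge2}(b_j^Tc)x_j,$$

and (18) follows from $\sum_j|b_j^Tc|\le\sqrt d\,\|c\|_2$. ∎

**Theorem 4:** As $n\to\infty$, there are positive definite matrices $R$ and solutions of (2), defined for all real $t$, with $w(t)\to0$ as $t\to-\infty$ and

$$\|w(0)\|\ge\Big(\frac{2\mathcal L}{\pi}-o(1)\Big)\lambda_1\ln\kappa.$$

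Thus (9) is sharp for every $p\ne2$, however small the initial weights are required to be.

*Proof:* Let $F$ be the extremal function in (4) for $\sigma^2=8/\pi$, and put $\varphi(t)=F(\sqrt t)$. On $[0,\infty)$ we have $|\varphi|\le\varphi(0)=1$ and $\int|\varphi|=\pi/(2\mathcal L)$. The radial function $F(\|x\|_2)$ on $\mathbb R^2$ has a continuous Fourier transform supported in the disc of radius $\sigma$. Fourier inversion and Plancherel's theorem give a real continuous function $\psi$, vanishing beyond $1/\pi$, with

$$\varphi(t)=\int_0^{1/\pi}\psi(\theta)J_0(\sqrt{8\theta t})\,d\theta,\qquad\int_0^\infty\varphi^2=\frac12\int_0^{1/\pi}\psi^2. \tag{19}$$

Here $J_0$ is the Bessel function.

We approximate $\varphi$ by exponential sums with controlled coefficients. For large $L$ put $h=\pi^2/(2L)$ and

$$\mu_j=\frac1{L\cosh jh},\qquad\theta_j=\mu_1+\dots+\mu_j\qquad(1\le j\le\lceil L^{3/2}\rceil).$$

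The points $\theta_j$ have spacing at most $1/L$, and the last one tends to $\frac2{\pi^2}\int_0^\infty\frac{dx}{\cosh x}=\frac1\pi$. Consider

$$P_k(t)=\frac1{2\pi\mathrm i}\oint_{|s|=1}\frac{e^{st}}{s+\mu_k}\prod_{j<k}\frac{s-\mu_j}{s+\mu_j}\,ds.$$

These are the Müntz–Legendre functions in exponential form. They are orthogonal in $L^2(0,\infty)$, with $\int P_k^2=1/(2\mu_k)$ [14].

On $|s|=1$ the rational factor equals $s^{-1}e^{-2\theta_k/s}+O(1/L)$. Hence $P_k(t)=J_0(\sqrt{8\theta_kt})+O(1/L)$, uniformly in $k$ for bounded $t$. Define

$$\varphi_L=\sum_k\mu_k\psi(\theta_k)P_k.$$

By (19) and convergence of Riemann sums, $\varphi_L\to\varphi$ pointwise and

$$\int\varphi_L^2=\frac12\sum_k\mu_k\psi(\theta_k)^2\to\int\varphi^2.$$

Therefore $\varphi_L\to\varphi$ in $L^2(0,\infty)$.

By residues, the coefficient of $e^{-\mu_jt}$ in $P_k$, for $j\le k$, has modulus

$$\frac{2\mu_j}{\mu_j+\mu_k}\prod_{i\le k,\,i\ne j}\frac{\mu_i+\mu_j}{|\mu_i-\mu_j|}\le2\prod_{i\le k,\,i\ne j}\coth\frac{(i+j)h}2\coth\frac{|i-j|h}2.$$

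Each positive integer occurs at most twice among the numbers $i+j$ and $|i-j|$. The logarithm of the last product is therefore at most

$$\frac2h\int_0^\infty\ln\coth\frac x2\,dx=\frac{\pi^2}{2h}=L.$$

So the coefficients of $\varphi_L$ have absolute sum $O(L^{3/2}e^L)$.

Fix $\varepsilon\in(0,1)$, take $L=(\ln\kappa)/(1+2\varepsilon)$, and write

$$f(t)=\varphi_L(-Lt)\,\varphi_{\varepsilon L}(-\varepsilon^2Lt)=\sum_{j=1}^dc_je^{\nu_jt}.$$

Here $d=O(L^3)$, $e^{-O(\sqrt L)}\le\nu_j\le1+\varepsilon$ and $\sum|c_j|\le e^{(1+\varepsilon+o(1))L}$. By the Cauchy–Schwarz inequality, $f(-t/L)\to\varphi(t)\varphi(\varepsilon^2t)$ in $L^1(0,\infty)$. Thus

$$f(0)\to1,\qquad\int_{-\infty}^0|f|\le\frac{\pi+o(1)}{2\mathcal L\,L}. \tag{20}$$

Take $U_j$ from Lemma 4. Let $RU_j=\nu_jU_j$, and let $R=(1+\varepsilon)I$ on the orthogonal complement, so that $\lambda_1=1+\varepsilon$. Put $y(t)=\sum c_je^{\nu_jt}U_j$. By (18), both the value at zero and the integral over $(-\infty,0]$ of $\big|\|y\|-|f|\big|$ are at most $e^{-\varepsilon L+o(L)}$. The function

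$$w(t)=\frac{y(t)}{L^{-2}+\int_{-\infty}^t\|y(s)\|\,ds}$$

solves (2) and tends to zero as $t\to-\infty$. By (20),

$$\frac{\|w(0)\|}{\lambda_1}\ge\frac{2\mathcal L/\pi-o(1)}{(1+\varepsilon)(1+2\varepsilon)}\ln\kappa.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

In discrete time, such a peak can destroy the iteration. The last theorem shows that the learning rate in Theorem 1 has the correct order.

**Theorem 5:** There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. If $\eta\lambda_1\ge C/\ln\kappa$, there is a positive definite $R$ with largest eigenvalue $\lambda_1$ for which every neighborhood of zero contains a nonempty open set of initial vectors with $\|w_i\|\to\infty$ under (3) with $\eta_i=\eta$.

*Proof:* Let $m$ be the largest odd integer not exceeding $\frac15\ln\kappa$. Define the polynomial $W$ of degree $(m-1)/2$ by

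$$W(\cos^2\theta)=\frac{\sin m\theta}{m\sin\theta}.$$

Its zeros lie in $(0,1)$, and $W(1)=1$. Writing the quotient as an average of exponentials shows that $|W(-1)|\le(1+\sqrt2)^m$. For a constant $b\ge2$ put $\beta=e^{b^2/m^2}$ and

$$f_i=\beta^iW(\beta^i)^4=\sum_{j=1}^{2m-1}c_j\beta^{ji}\qquad(i\in\mathbb Z).$$

The coefficients alternate in sign, so $\sum|c_j|=W(-1)^4\le\kappa^{4/5}$. For $i\ge1$,

$$0\le f_{-i}\le\frac{\beta^{-i}}{m^4(1-\beta^{-i})^2}\le\frac1{b^4i^2}.$$

Hence $\sum_{i\le0}f_i\le2$.

For fixed $i\ge1$, $f_i\to(\sinh(b\sqrt i)/(b\sqrt i))^4$ as $m\to\infty$. We can therefore fix $b$ so that, for large $m$, the ratio $\rho=f_2/f_1$ satisfies $\rho\ge2$ and $f_1\ge400\rho$. Since $\ln(e^x-a)$ is concave on $x\ge0$ for $0<a<1$, the sequence $(f_i)_{i\ge0}$ is log-concave. In particular $f_{1+i}\le f_1\rho^i$ for $i\ge0$.

Take $U_1,\dots,U_{2m-1}$ from Lemma 4. Let $BU_j=\beta^jU_j$, and let $B=(1+\eta\lambda_1)I$ on the orthogonal complement. With $C=20b^2$ and $n$ large, $\beta^{2m-1}\le\min\{2,1+\eta\lambda_1\}$. So $R=(B-I)/\eta$ is positive definite with largest eigenvalue $\lambda_1$.

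Put $y_i=\sum_jc_j\beta^{ji}U_j$, so that $y_{i+1}=By_i$. By (18), the difference between $\|y_i\|$ and $f_i$ is at most $\kappa^{-1/5+o(1)}\beta^i$ for $i\le0$, and at most $\kappa^{-1/5+o(1)}2^i$ for $i\ge0$. For large $n$ this gives

$$\sum_{i\le0}\|y_i\|\le3,\qquad\|y_1\|\ge f_1-1,\qquad\|y_{1+i}\|\le2f_1\rho^i\quad(i\ge0). \tag{21}$$

In the variables $u_i=\eta w_i$ and $a_i=\|u_i\|$, the iteration is $u_{i+1}=(B-a_iI)u_i$. Start it at time $-T$ from $u_{-T}=y_{-T}/9$, which tends to zero as $T\to\infty$. Then

$$u_i=\frac19\prod_{-T\le j<i}(I-a_jB^{-1})\,y_i.$$

As long as $\sum_{j<i}a_j\le1$, the coefficient of $B^{-r}$ in this product has modulus at most $1/r!$. For $i\le0$, (21) then gives $\sum_{j\le i}a_j\le3e/9<1$. By induction the coefficient bound holds up to $i=1$. Consequently

$$a_1\ge\frac{f_1-4}9\ge40\rho,\qquad\|B^ru_1\|\le\frac{2e}9f_1\rho^r\le6a_1\rho^r\quad(r\ge0).$$

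Now let $i\ge2$, and suppose that $a_j\ge2^{j-1}a_1$ for $1\le j<i$. Then $\rho\sum_{1\le j<i}a_j^{-1}\le1/20$, and so

$$\Big\|\prod_{1\le j<i}(I-B/a_j)\,u_1-u_1\Big\|\le6a_1(e^{1/20}-1)<\frac{a_1}2.$$

It follows that $a_i\ge\frac12a_1\prod_{1\le j<i}a_j\ge2a_{i-1}$. Hence $a_i\to\infty$.

Finally, once $\|u_i\|_2>\kappa(3+\eta\lambda_1)$, all eigenvalues of $B-a_iI$ are below $-2$, and $\|u_i\|_2$ at least doubles at every later step. The set of divergent initial vectors is therefore open. ∎

## IV. Conclusion

With the Euclidean norm in (2), a trajectory starting from small weights never exceeds $\lambda_1$. With any other $p$-norm, its worst peak is

$$\Big(\frac{2\mathcal L}{\pi}\Big|\frac12-\frac1p\Big|+o(1)\Big)\lambda_1\ln n,$$

and the safe learning rate shrinks like $1/(\lambda_1\ln n)$. For the 1-norm and ∞-norm rules the coefficient is $\mathcal L/\pi=0.0898\ldots$. Large peaks require special initial vectors, since a Gaussian start gives one bound for all norms and dimensions.

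These results concern the averaged dynamics (2) and (3), and no claim is made for the rule driven by individual samples. The constants in Theorems 1, 3 and 5 have not been optimized. Theorem 3 allows a constant learning rate only over a finite horizon, at a cost of the squared logarithm of its length. Whether this cost can be removed remains open.
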